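# Approximate integer decomposition for polyhedra defined by matrices of small affine TU-dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A=\tilde A+CW$, where $\binom{\tilde A}{W}$ is totally unimodular, $W$ has $d\ge1$ rows and $C$ is an integer matrix. For an integer vector $b$, let $P_{A,b}$ be the integer hull of $\{x\mid Ax\le b\}$. Gijswijt proved that $P_{A,b}$ has the integer decomposition property when $d=1$. The property fails for $d=2$.

We extend the theorem to all $d$, with an error term that vanishes for $d=1$. Every integer vector in $kP_{A,b}$ is a sum of $k$ integer vectors whose total violation of row $\rho$ is at most $(2^d-2)(2+\frac14\|C_\rho\|_1)$. For packing and covering polyhedra with $\tilde A,C,W\ge0$, all violations can be avoided by changing the number of summands by $(2^d-2)(2^d+1)$. For packing, this bound is best possible up to a factor $O(d)$. For $d=1$ we also show that $P_{A,b}$, if bounded, has a regular unimodular triangulation. For polytopes, this strengthens the integer Carathéodory property proved by Gijswijt and Regts.

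**Keywords:** integer decomposition, totally unimodular, integer rounding, discrepancy, unimodular triangulation, colouring.

## 1 Introduction

Consider the following timetabling problem, studied by Asratian and de Werra [2]. Teachers give lectures either to a single class or to one of $d$ groups of classes, and the lectures must be scheduled in as few periods as possible. Without groups this is bipartite edge colouring, and linear programming gives the optimum. With groups the problem is NP-hard. How far can the optimum be from the fractional optimum?

This is a question about decomposing integer vectors. For an integer $m\times n$ matrix $A$ and $b\in\mathbb Z^m$, put

$$P_{A,b}:=\operatorname{conv}\{x\in\mathbb Z^n\mid Ax\le b\}.$$

A polyhedron $P$ has the *integer decomposition property* if, for all positive integers $k$, each integer vector of $kP$ is a sum of $k$ integer vectors of $P$. Following Bader, Hildebrand, Weismantel and Zenklusen [4], a *$d$-row affine TU decomposition* of $A$ is an identity

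$$A=\tilde A+CW,\qquad C\in\mathbb Z^{m\times d},\qquad \binom{\tilde A}{W}\text{ totally unimodular}.\tag{1}$$

The least possible $d$ is the *affine TU-dimension* of $A$. For example, a totally unimodular matrix extended by $d$ arbitrary integer columns has the form (1), with unit rows in $W$.

The matrices with $d=1$ are the *nearly totally unimodular* matrices. For these, Gijswijt [8] proved that $P_{A,b}$ has the integer decomposition property. Gijswijt and Regts [9] showed that the distinct summands can be chosen affinely independent (the *integer Carathéodory property*). For $d=2$, Bader et al. [4] gave an example without the integer decomposition property. Qu and Lee [15] showed that decomposability is NP-complete for Cayley sums of three staircase simplices, which are also integer hulls with $d=2$. So an extension of Gijswijt's theorem to general $d$ must have an error term.

We show that the error can be bounded independently of $k$, $m$, $n$ and $b$. In Section 2 we keep $k$ summands and bound the total violation of each inequality (Theorem 1). This needs no hypothesis beyond (1), and for $d=1$ it gives exactly the integer decomposition property. In Section 3 we treat packing and covering polyhedra with $\tilde A,C,W\ge0$. There all summands are feasible and their number differs from $k$ by less than $4^d$, however large the entries of $C$ are (Theorem 2).

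Section 4 contains lower bounds. In the packing case, $4^d/(64d)$ additional summands can be necessary for $d\ge5$ (Theorem 3). The sign condition cannot be weakened to $A\ge0$, and the error in Theorem 1 must be exponential in $d$.

In Section 5 we return to $d=1$ and prove that $P_{A,b}$, if bounded, has a regular unimodular triangulation (Theorem 4). For polytopes this is strictly stronger than the integer Carathéodory property (see [11]). Section 6 gives applications to timetabling and colouring.

## 2 Integer decomposition

Fix a decomposition (1) with $d\ge1$ and a vector $b\in\mathbb Z^m$. We write $B_\rho$ for row $\rho$ of a matrix $B$, and $t^+:=\max(t,0)$. Rounding and inequalities between vectors are entrywise. For a set $U$ of coordinates, $\chi^U$ is its characteristic vector and $y(U):=y^{\mathsf T}\chi^U$.

We use three classical facts (see [16, Chapter 19]). If $B$ is totally unimodular and $\beta$ is integer, then $\{y\mid By\le\beta\}$ is an integer polyhedron (Hoffman–Kruskal) and has the integer decomposition property (Baum–Trotter). An integer matrix $B$ is totally unimodular if and only if every set of columns is the support of a $\{0,\pm1\}$-vector $u$ with $\|Bu\|_\infty\le1$ (Ghouila-Houri).

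For $s\in\mathbb Z^d$, the *slice*

$$Q_s:=\{y\in\mathbb R^n\mid \tilde Ay\le b-Cs,\ Wy=s\}$$

is an integer polyhedron. Hence $Q_s=\{y\in P_{A,b}\mid Wy=s\}$. Let $M$ be the totally unimodular matrix formed by the rows of $\tilde A$, $W$ and the identity matrix. For $y\in\mathbb R^n$ put

$$D(y):=\{z\in\mathbb R^n\mid \lfloor My\rfloor\le Mz\le\lceil My\rceil\}.$$

This is an integer polytope with the integer decomposition property, and it contains $y$ in its relative interior. If $y\in Q_s$, then $D(y)\subseteq Q_s$.

We first show that few slices are needed. The quadratic potential below is used in [8] for $d=1$, and the parity argument is as in Eisenbrand and Shmonin [7].

**Proposition 1.** *Let $k$ be a positive integer and let $x\in kP_{A,b}\cap\mathbb Z^n$. Then $x=\sum_{j=1}^c r_jq_j$, where $c\le2^d$, each $q_j$ lies in a slice $Q_{s_j}$, and the $r_j$ are positive reals with sum $k$ such that*

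$$\sum_j(r_j-\lfloor r_j\rfloor)\le2^d-2,\qquad \sum_j(\lceil r_j\rceil-r_j)\le2^d-2.\tag{2}$$

*Proof.* Choose an integer polytope $R\subseteq P_{A,b}$ containing $x/k$. It meets finitely many slices. Consider all expressions $x=\sum_s r_sq_s$ over these slices, with $q_s\in R\cap Q_s$, $r_s\ge0$ and $\sum_s r_s=k$. They form a nonempty compact set. Take one that minimizes

$$\sum_s r_s\|s\|_2^2,\tag{3}$$

and number its terms with positive coefficient $1,\dots,c$. We claim:

$(*)$ There are no $\mu_1,\dots,\mu_c\in[0,1)$ with $\sum_j\mu_j=1$ and $\sum_j\mu_js_j\in\mathbb Z^d$.

Otherwise $q:=\sum_j\mu_jq_j$ lies in $R\cap Q_s$, where $s:=\sum_j\mu_js_j$. For small $\varepsilon>0$, decrease each $r_j$ by $\varepsilon\mu_j$ and merge $\varepsilon q$ into the term belonging to $s$. The $s_j$ are distinct and at least two $\mu_j$ are positive, so (3) decreases by strict convexity. This proves $(*)$.

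Applying $(*)$ to midpoints shows that no two $s_j$ are congruent modulo 2. Hence $c\le2^d$.

If all $r_j$ are integers, then (2) is clear. Otherwise let $\mu_j$ be the terms of either sum in (2). Since $\sum_jr_j=k$ and $\sum_jr_js_j=Wx$, the number $\sum_j\mu_j$ is a positive integer and $\sum_j\mu_js_j$ is an integer vector. By $(*)$, both sums in (2) are at least 2. They add up to at most $c$, so each is at most $c-2$. $\square$

**Theorem 1.** *Let $A$ have the form (1), let $k$ be a positive integer and let $x\in kP_{A,b}\cap\mathbb Z^n$. Then $x=x_1+\dots+x_k$ for integer vectors $x_i$ that satisfy, for every row $\rho$,*

$$\sum_{i=1}^k(A_\rho x_i-b_\rho)^+\le(2^d-2)\left(2+\tfrac14\|C_\rho\|_1\right).\tag{4}$$

*In particular, if $d=1$ then all $x_i$ lie in $P_{A,b}$.*

*Proof.* Take the expression of Proposition 1. Put $k_j:=\lfloor r_j\rfloor$ and $y_j:=k_jq_j$ for $j\ge1$, and

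$$k_0:=\sum_{j\ge1}(r_j-k_j),\qquad y_0:=\sum_{j\ge1}(r_j-k_j)q_j.$$

The integers $k_0,\dots,k_c$ sum to $k$ and the vectors $y_0,\dots,y_c$ sum to $x$. For each $j\ge0$, the vector $Wy_j$ is integer and $Ay_j\le k_jb$. Discard the indices with $k_j=0$, for which $y_j=0$.

For each remaining $j$, choose an integer vector $Z_j\in D(\sum_{i\le j}y_i)$. The last of these vectors equals $x$. Let $z_j$ be $Z_j$ minus its predecessor, with $z_j:=Z_j$ for the first index. Then $\sum_jz_j=x$ and $Wz_j=Wy_j$. The entries of $A(z_j-y_j)=\tilde A(z_j-y_j)$ are less than 2, and they are less than 1 for the first and the last index. By integrality,

$$Az_j\le k_jb+\mathbf 1,\qquad\text{and }Az_j\le k_jb\text{ if $j$ is first or last}.\tag{5}$$

Write each $z_j$ as a sum of $k_j$ integer vectors $v\in D(z_j/k_j)$. These are our $k$ summands. Fix a row $\rho$.

If $j\ge1$, the summands of $z_j$ satisfy $Wv=s_j$. So the integers $A_\rho v-b_\rho$ differ pairwise by at most 1, and they do not include both a positive and a negative number. Their contribution to (4) is therefore $(A_\rho z_j-k_jb_\rho)^+$, which is bounded by (5). If $k_0=0$, the total is at most $2^d-2$ and we are done.

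Suppose $k_0>0$. Then $d\ge2$ by (2), and the indices $j\ge1$ contribute at most $2^d-1\le\frac32(2^d-2)$. Put $\bar v:=z_0/k_0$. As 0 is the first index, $A\bar v\le b$. For a row $\mu$ of $M$ or $-M$, let $\phi$ be the fractional part of $\mu\bar v$. Summing over the summands of $z_0$ gives

$$\sum_v(\mu v-\mu\bar v)^+=k_0\phi(1-\phi)\le k_0/4.$$

The row $A_\rho$ is a sum of $1+\|C_\rho\|_1$ such rows. So index 0 contributes at most $\frac14(2^d-2)(1+\|C_\rho\|_1)$, and (4) follows. $\square$

## 3 Packing and covering

The rounding in Theorem 1 can create negative entries. For packing and covering we need a rounding that preserves signs and zero entries. We round one binary digit at a time, as in Lovász, Spencer and Vesztergombi [14]. Using the free sign in each step to gain a little also appears in Doerr [6].

**Proposition 2.** *Let $B$ be a totally unimodular $p\times n$ matrix, let $c\ge2$, and let $y_1,\dots,y_c\in\mathbb R^n$ have an integer sum. Then there are integer vectors $z_1,\dots,z_c$ with the same sum such that*

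$$\lfloor y_j\rfloor\le z_j\le\lceil y_j\rceil\quad\text{and}\quad Bz_j<By_j+(c-1)\mathbf 1\qquad(j=1,\dots,c).$$

*Proof.* Number the $pc$ entries of $By_1,\dots,By_c$. Choose an integer $L$ with $n2^{-L}<2^{-pc}$. First round all entries of the $y_j$ up or down to multiples of $2^{-L}$, keeping $\sum_jy_j$ fixed. Each numbered entry changes by at most $n2^{-L}$.

For $l=L,L-1,\dots,1$ we perform the following step, at the start of which all $2^ly_j$ are integer. For each coordinate $e$, an even number of indices $j$ have $2^ly_j(e)$ odd. Split these indices into pairs. For $i<j$, let $E_{ij}$ be the set of coordinates at which $i$ is paired with $j$. Choose a $\{0,\pm1\}$-vector $u_{ij}$ with support $E_{ij}$ and $\|Bu_{ij}\|_\infty\le1$. Put $u_{ji}:=-u_{ij}$ and $u_i:=\sum_{j\ne i}u_{ij}$.

Then $\sum_iu_i=0$ and $\|Bu_i\|_\infty\le c-1$. Also, $u_i(e)=\pm1$ if $2^ly_i(e)$ is odd, and $u_i(e)=0$ otherwise. Replace every $y_i$ by $y_i+\sigma2^{-l}u_i$, with a common sign $\sigma$. If $l\le pc$, choose $\sigma$ so that the $l$-th numbered entry does not increase. After the step, all entries of the $y_i$ are multiples of $2^{-l+1}$ and still lie between their original floors and ceilings.

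At the end the vectors are integer. The $l$-th numbered entry has increased by at most $n2^{-L}+(c-1)(1-2^{-l})$, which is less than $c-1$. $\square$

Define

$$P^{\le}:=\operatorname{conv}\{v\in\mathbb Z^n_+\mid Av\le b\},\qquad P^{\ge}:=\operatorname{conv}\{v\in\mathbb Z^n_+\mid Av\ge b\}.$$

These are integer hulls for the matrices $\binom{\pm A}{-I}$, which have the form (1) with the same $W$. So Proposition 1 applies to them. Put

$$g(d):=(2^d-2)(2^d+1)<4^d.$$

**Theorem 2.** *Suppose that $\tilde A$, $C$ and $W$ in (1) are nonnegative, and let $k$ be a positive integer.*

**(i)** *Every integer vector in $kP^{\le}$ is a sum of $k+g(d)$ integer vectors in $P^{\le}$.*

**(ii)** *If $k>g(d)$, every integer vector in $kP^{\ge}$ is a sum of $k-g(d)$ integer vectors in $P^{\ge}$.*

*In particular, this holds for every nonnegative integer matrix that becomes totally unimodular when $d$ columns are deleted.*

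*Proof.* Write the given vector as $x=\sum_jr_jq_j$ by Proposition 1. Adding terms with $r_j=0$ and $q_j=q_1$, we may assume that $c=2^d$. Put

$$y_j:=r_jq_j\ge0,\qquad B:=\binom{\tilde A}{W}\ge0,\qquad \beta_j:=\binom{b-Cs_j}{s_j}.$$

(i) We have $0\le Bq_j\le\beta_j$. Since $C\ge0$, every point of $R_j:=\{y\ge0\mid By\le\beta_j\}$ satisfies $Ay\le b$. Proposition 2 gives integer vectors $z_j\ge0$ with sum $x$ and

$$Bz_j\le\lceil r_j\rceil\beta_j+(c-2)\mathbf 1.$$

If an entry of $\beta_j$ is zero, then $y_j$ vanishes on the support of the corresponding row of $B$, and hence so does $z_j$. All other entries of $\beta_j$ are at least 1. Therefore $Bz_j\le k_j\beta_j$, where $k_j:=\lceil r_j\rceil+c-2$.

By the Baum–Trotter theorem, $z_j$ is a sum of $k_j$ integer vectors in $R_j$. (If $k_j=0$, then $r_j=0$ and $z_j=0$.) By (2),

$$\sum_jk_j\le k+(c-2)+c(c-2)=k+g(d).$$

Add zero vectors if necessary.

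(ii) Now $Bq_j\ge\beta_j$, and every point of $R_j:=\{y\ge0\mid By\ge\beta_j\}$ satisfies $Ay\ge b$. Apply Proposition 2 to $-B$, and put $k_j:=\lfloor r_j\rfloor-(c-2)$. In a row where $\beta_j$ has an entry $\beta\ge1$, the entry of $Bz_j$ is at least $\lfloor r_j\rfloor\beta-(c-2)\ge k_j\beta$. In the other rows we use $Bz_j\ge0$.

So whenever $k_j>0$, the vector $z_j$ lies in $k_jR_j$ and is a sum of $k_j$ integer vectors in $R_j$. By (2), we obtain at least $k-g(d)$ integer vectors in $P^{\ge}$ with sum at most $x$. Keep $k-g(d)$ of them and add the rest of $x$ to one of these. As $A\ge0$, this vector stays in $P^{\ge}$. $\square$

The decompositions in Theorem 1 and Theorem 2(i) can be found in polynomial time if $d$ is fixed, (1) is given, and the linear system in question has a bounded solution set. The output lists vectors with multiplicities.

To see this, let $X$ be the set of integer solutions and let $U$ be an upper bound, of polynomial encoding length, for $\|Wv\|_2^2$ on $X$. Consider the polytope

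$$\hat P:=\operatorname{conv}\{(v,\eta)\mid v\in X,\ \|Wv\|_2^2\le\eta\le U\}.$$

Since the slices are integer, linear optimization over $\hat P$ reduces to minimizing a convex quadratic function over a polyhedron with only the $d$ integer variables $s=Wv$, followed by a linear program over one slice. For fixed $d$ this takes polynomial time [5]. By the ellipsoid method [10], we can therefore test whether $\hat P$ has a point above $x/k$, find the lowest one, and write it as a convex combination of vertices. Grouping these by slice gives a minimizer of (3) for $R=\operatorname{conv}X$.

The remaining roundings take polynomially many totally unimodular linear programs. The final splittings can be done as in [8, Section 2].

## 4 Lower bounds

The bound $g(d)$ is roughly the number of slices times the rounding error per slice. We show that both losses can occur together. The proof uses the adversary strategy for online edge orientation of Ajtai et al. [1]. We put all plays of the game into one tree, a device also used for online discrepancy in [13].

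**Theorem 3.** *For every $d\ge5$ there are a $\{0,1,2\}$-matrix $A$ that becomes totally unimodular when $d$ columns are deleted, an integer vector $b$, a positive integer $k$ and an integer vector $x\in kP^{\le}$, such that every decomposition of $x$ into integer vectors in $P^{\le}$ has at least $k+4^d/(64d)$ summands.*

*Proof.* Let $J$ be the set of subsets of $\{1,\dots,d-1\}$, which we call *types*. Put $c:=|J|=2^{d-1}\ge16$, $r:=c^6$ and $k:=cr$. For $j\in J$ define

$$s^j:=(\chi^j,\ d-1-|j|)\in\mathbb Z^d_+,\qquad \lambda_j(s):=s_d+2\sum_{l\in j}s_l.$$

Since $\lambda_j(s^i)=d-1+|i\cap j|-|i\setminus j|$, we have $\lambda_j(s^i)\le\lambda_j(s^j)-1$ for $i\ne j$.

A *word* is a sequence of at most $r$ two-element subsets of $J$. We define a set $E$ of elements, each with a list of allowed types:

- every nonempty word is an element, and its list is its last pair;
- for every word $v$, possibly empty, and every $j\in J$, there is an element $(v,j)$ with list $\{j\}$.

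Let $K_v$ consist of the nonempty prefixes of $v$ (including $v$ itself) and the $c$ elements $(v,j)$. The system, in nonnegative variables $(y,s)\in\mathbb R^E\times\mathbb R^d$, is

$$\begin{aligned}
s_l&\le1&&\text{for }l<d,\\
\mathbf 1^{\mathsf T}s&\le d-1,\\
y_e+\lambda_j(s)&\le\lambda_j(s^j)&&\text{if $j$ is not in the list of $e$},\\
y(K_v)&\le1&&\text{for all words }v.
\end{aligned}\tag{6}$$

The words form a rooted tree. Attach the elements $(v,j)$, $j\in J$, as a path below $v$. Then each $K_v$ is the set of non-root nodes on a path from the root. Signing the nodes of any set by the parity of their number of ancestors in that set verifies the Ghouila-Houri condition for the rows $\chi^{K_v}$. On the $y$-columns, the other rows are unit or zero rows. So these columns form a totally unimodular matrix.

Let $f_j(v)$ be half the number of pairs in $v$ that contain $j$. Let $y^j\in\mathbb R^E$ have value $\frac12$ on each word whose list contains $j$, value $r-\lceil f_j(v)\rceil$ on each $(v,j)$, and value 0 elsewhere. Then $y^j(K_v)\le r$ for all $v$, and it follows that $(y^j/r,s^j)$ satisfies (6). This point lies in a slice, and hence in $P^{\le}$. Thus

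$$x:=\sum_{j\in J}(y^j,rs^j)$$

lies in $kP^{\le}$. It is integer, with value 1 on every nonempty word, and $x(K_v)\ge k-c/2$ for all $v$.

Suppose that $x$ is a sum of $k+t$ integer solutions of (6), where $t<4^d/(64d)=c^2/(16d)$. Say that a summand has *type $j$* if its $s$-part is $s^j$. Such a summand contains only elements with $j$ in their list. Let $k_j$ summands have type $j$, and let $u$ summands have no type. The latter satisfy $\mathbf 1^{\mathsf T}s\le d-2$. Hence $k(d-1)\le(k+t)(d-1)-u$, that is,

$$u\le(d-1)t.$$

For a word $v$, let $\ell_j(v)$ be the number of its nonempty prefixes that lie in summands of type $j$. Define the integers

$$p_j(v):=2\bigl(k_j-r+f_j(v)-\ell_j(v)\bigr),\qquad \pi_j:=\lceil p_j(v)/2\rceil=k_j-\ell_j(v)-x_{(v,j)}.$$

Every summand contains at most one element of $K_v$, counted with multiplicity. If $\pi_j>0$, then at least $\pi_j$ summands of type $j$ contain none. In total, $k+t-x(K_v)\le t+c/2$ summands contain none. If $\pi_j<0$, then at least $-\pi_j$ copies of $(v,j)$ lie in summands without a type. So $\sum_j|\pi_j|\le t+c/2+u$, and

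$$\sum_j|p_j(v)|\le2(t+u)+2c\le2dt+2c<c^2/4\qquad\text{for every word }v.\tag{7}$$

As $c$ is even, the absolute values of $c$ distinct integers sum to at least $c^2/4$. So for every $v$ there are types $i\ne j$ with $p_i(v)=p_j(v)$. Start with the empty word and append such a pair $\{i,j\}$, $r$ times in succession.

The words obtained lie in distinct summands, so at most $u<c^2/16$ of them lie in a summand without a type. In every other step, the new word lies in a summand of type $i$ or $j$. Then one of the equal numbers $p_i,p_j$ increases by 1 and the other decreases by 1, so the sum of the squares of all $c$ numbers increases by 2. By (7) this sum is always less than $c^4/16$. Hence fewer than $c^4/32$ such steps can be consecutive. It follows that $r\le u+(u+1)c^4/32<c^6$, a contradiction. $\square$

The sign condition in Theorem 2 cannot be weakened to $A\ge0$.

**Proposition 3.** *For infinitely many $k$ there are a nonnegative matrix $A$ of the form (1) with $d=2$ and an integer vector $b$ such that $\mathbf 1\in kP^{\le}$, while every decomposition of $\mathbf 1$ into integer vectors in $P^{\le}$ has at least $10k/9$ summands.*

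*Proof.* Let $N$ be a positive multiple of 4. Order $6N$ elements in four consecutive blocks:

$$U'=(u'_1,\dots,u'_N),\quad U=(u_1,\dots,u_N),\quad V=(v_1,v_1',\dots,v_N,v_N'),\quad Z=(z_1,z_1',\dots,z_N,z_N').$$

Let $\mathcal T_0$ consist of the triples $u_iv_iz_i$ and $u_iv_i'z_i'$, and let $\mathcal T_1$ consist of the triples $u_i'v_iz_i'$. Let $\mathcal I_\epsilon$ be the set of intervals that meet every triple of $\mathcal T_\epsilon$ exactly once. Put $\lambda_0(y):=y(U')$ and $\lambda_1(y):=1-y(U')$. The system is

$$\mathbf 1^{\mathsf T}y\le3,\qquad \pm(y(I)-1)\le2\lambda_\epsilon(y)+3(3-\mathbf 1^{\mathsf T}y)\quad(\epsilon\in\{0,1\},\ I\in\mathcal I_\epsilon).$$

With all variables on the left, the coefficients are nonnegative. Since interval matrices are totally unimodular, we have (1), where $W$ has the rows $\mathbf 1$ and $\chi^{U'}$. All sets of size at most two are feasible, and so are the triples of $\mathcal T_0\cup\mathcal T_1$.

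Conversely, let $y\ge0$ be an integer solution with $\mathbf 1^{\mathsf T}y=3$. Then $\lambda_1(y)\ge0$, so $\epsilon:=y(U')\in\{0,1\}$, and $y(I)=1$ for all $I\in\mathcal I_\epsilon$. For all $i$,

$$\begin{aligned}
&U,\ V,\ Z,\ (u_i,v_i'],\ (v_i,z_i],\ (v_i',z_i']\ \in\mathcal I_0,\\
&U',\ V,\ Z,\ (u_i',v_i],\ (u_i',v_i'],\ [v_i,z_i],\ (v_i,z_i']\ \in\mathcal I_1.
\end{aligned}$$

The blocks force $y$ to have one element in each of three blocks. The other intervals then match the positions of these elements, so $y$ is a triple of $\mathcal T_\epsilon$.

For each $i$, give weight $\frac12$ to the three triples with index $i$ and weight $\frac14$ to the three pairs in $\{u_i',v_i',z_i\}$. This shows that $\mathbf 1\in kP^{\le}$ for $k=9N/4$. Triples with the same index intersect pairwise, so a partition into feasible sets uses at most $N$ triples. It therefore has at least $(6N-N)/2=10k/9$ parts. $\square$

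Finally, the error in Theorem 1 must grow exponentially in $d$ and linearly in the entries of $C$. The last step of the proof is the usual eigenvalue bound from discrepancy theory.

**Proposition 4.** *For all integers $d\ge2$ and $\kappa\ge1$ there is an instance of Theorem 1, with all entries of $C$ at most $2\kappa$ in absolute value, in which every decomposition of $x$ into $k$ integer vectors has total violation at least $\kappa2^{d/2}/(40d^3)$ in some row.*

*Proof.* Let $\mathcal F$ be the set of functions $f(s)=w^{\mathsf T}s+\beta$ with $w\in\{0,\pm1\}^d$ and $\beta\in\{-d,\dots,d\}$. Take the system

$$0\le\kappa s_l\le\kappa\quad(1\le l\le d),\qquad y_f\ge0,\quad y_f\ge2\kappa f(s)\quad(f\in\mathcal F),$$

where $W$ selects the variables $s$. Each $s\in H:=\{0,1\}^d$ gives a solution with $y_f=2\kappa f(s)^+$. Let $x$ be half the sum of these solutions. It is an integer vector in $kP_{A,b}$ for $k=2^{d-1}$.

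Consider a decomposition with total violation at most $\kappa\Delta$ in each row, and let $s^1,\dots,s^k$ be the $s$-parts of the summands. The two rows containing $y_f$ give

$$\sum_if(s^i)^+\le\tfrac12\sum_{s\in H}f(s)^++\Delta.$$

Move each $s^i$ to the nearest point of $H$. The total $\ell_1$-distance moved is at most $2d\Delta$. Let $\mu(s)$ be the number of resulting points equal to $s$, minus $\frac12$. Then $\sum_s\mu(s)=0$, all $|\mu(s)|\ge\frac12$, and

$$\sum_{s\in H}\mu(s)f(s)^+\le(2d+1)\Delta\qquad(f\in\mathcal F).\tag{8}$$

Fix $a\in H$. On $H$, the functions $t_l(s):=|s_l-a_l|$ and $\delta_a:=\sum_lt_l$ are affine. Let $\varphi:\{0,\dots,d\}\to[-1,1]$ be arbitrary. The initial first difference and all second differences of $\varphi(t)+2t^2$ lie in $[0,8]$. So on $H$ we have, with $\gamma_p\in[0,8]$,

$$\varphi(\delta_a)+2\delta_a^2=\varphi(0)+\sum_{p=0}^{d-1}\gamma_p(\delta_a-p)^+,\qquad d^2-\delta_a^2=\sum_{l,l'}\bigl((1-t_l)^++(t_l-t_{l'})^+\bigr).$$

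Thus $\varphi(\delta_a)$ is a constant plus a nonnegative combination of functions $f^+$, $f\in\mathcal F$, of total weight at most $8d+4d^2\le8d^2$. By (8), $\sum_s\mu(s)\varphi(\delta_a(s))\le20d^3\Delta$. Taking $\varphi(t)=\operatorname{Re}(\omega\,\mathrm i^t)$ for a suitable complex $\omega$ of modulus 1 gives

$$\Bigl|\sum_{s\in H}\mu(s)\,\mathrm i^{\delta_a(s)}\Bigr|\le20d^3\Delta\qquad(a\in H).$$

The matrix $(\mathrm i^{\delta_a(s)})_{a,s}$ is the $d$-th tensor power of $\left(\begin{smallmatrix}1&\mathrm i\\ \mathrm i&1\end{smallmatrix}\right)$, so it is $2^{d/2}$ times a unitary matrix. The mean square of the left side over $a$ is therefore $\sum_s\mu(s)^2\ge2^d/4$. Hence $\Delta\ge2^{d/2}/(40d^3)$. $\square$

We have not closed the gap between $2^{d/2}$ here and $2^d$ in Theorem 1, or the gap of order $d$ between Theorems 2(i) and 3.

## 5 Nearly totally unimodular matrices

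An integer simplex is *unimodular* if every integer point of its affine hull is an integer affine combination of its vertices. A subdivision of an integer polytope is *regular* if it is obtained by lifting the integer points to real heights and projecting the lower faces of their convex hull. A unimodular triangulation gives all integer decompositions at once: an integer vector $x\in kP$ is a sum of $k$ vertices, with repetition, of any simplex containing $x/k$.

We need the following facts on pulling (see [11, Section 2]). Pulling all integer points in some order refines a regular subdivision to a regular triangulation, which restricts to a pulling triangulation on every face of every cell. If an integer polytope has lattice width one with respect to each facet, then all its pulling triangulations are unimodular. This applies to the polytopes $D(y)$.

Convex hulls of two parallel slices have been triangulated before, by Haase, Paffenholz, Piechnik and Santos for alcoved polytopes [11, Lemma 4.15] and by Backman and Liu for matroid polytopes [3]; see also [3, Remark 3.4]. The generic tilt and the lattice argument in Steps 3 and 4 below follow [3]. We build the tilt into a single quadratic form that handles all slices and does not depend on $b$ or $C$.

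**Theorem 4.** *If $A$ is nearly totally unimodular, $b$ is integer and $P_{A,b}$ is nonempty and bounded, then $P_{A,b}$ has a regular unimodular triangulation.*

*Proof.* Write $W=a^{\mathsf T}$, let $N$ be the number of rows of $M$, and put $X:=P_{A,b}\cap\mathbb Z^n$. Choose $w\in\mathbb R^n$ with $1,w_1,\dots,w_n$ linearly independent over $\mathbb Q$, and choose $\gamma>(N+\|w\|_2^2)/4$. Define

$$h(y):=\|My\|_2^2+(a^{\mathsf T}y)(w^{\mathsf T}y)+\gamma(a^{\mathsf T}y)^2.$$

Since $M$ contains the identity matrix, $h(u)>N/4$ whenever $a^{\mathsf T}u=1$.

Let $\theta$ be the piecewise linear interpolation of $t^2$ at the integers. Define $\bar h$ like $h$, with $\sum_\rho\theta(M_\rho y)$ in place of $\|My\|_2^2$. Then $\bar h\le h+N/4$, and $\bar h=h$ on $\mathbb Z^n$. The function $\bar h$ is convex on each slice $Q_s$ and affine on $D(y)$ for each $y\in Q_s$.

Consider a cell $\operatorname{conv}V$ of the regular subdivision given by the heights $h$ on $X$. So there is an affine function $\ell$ with $\ell\le h$ on $X$, and $V$ is the set where equality holds. Every $y\in Q_s$ is a convex combination of the vertices of $D(y)$, which belong to $X$. Hence

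$$\ell\le\bar h\quad\text{on every slice}.\tag{9}$$

*Step 1: $V$ lies in two consecutive slices.* Suppose that $v,v'\in V$ and $t:=a^{\mathsf T}(v'-v)\ge2$. Put $u:=(v'-v)/t$ and $y:=v+u$. Then $y$ lies in a slice. As $h$ is a quadratic form,

$$\ell(y)=\tfrac{t-1}{t}h(v)+\tfrac1th(v')=h(y)+(t-1)h(u)>\bar h(y),$$

contradicting (9). So $V\subseteq Q_q\cup Q_{q+1}$ for some integer $q$. Put $F_i:=\operatorname{conv}(V\cap Q_{q+i})$ for $i=0,1$. These are faces of the cell, possibly empty.

*Step 2: if $y_i$ is in the relative interior of $F_i$, then $F_i=D(y_i)$.* By (9) and convexity, $\bar h=\ell$ on $F_i$. So each of the convex functions $\theta(M_\rho y)$ is affine on $F_i$. Hence $M_\rho F_i$ is a single integer or an interval between consecutive integers, and $F_i\subseteq D(y_i)$. Conversely, $\bar h-\ell$ is affine and nonnegative on $D(y_i)$ and vanishes at the relative interior point $y_i$. It therefore vanishes at all vertices of $D(y_i)$, so these belong to $V$.

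If one of $F_0,F_1$ is empty, the cell is a polytope $D(y)$. Suppose both are nonempty. The linear space parallel to $F_i$ is $L_i=\ker M^i$, where $M^i$ consists of the rows of $M$ that are integer at $y_i$.

*Step 3: $L_0\cap L_1=\{0\}$.* Otherwise this rational space contains an integer vector $u\ne0$, and $a^{\mathsf T}u=0$. The slope of $\bar h$ on $F_i$ along $u$ is an integer plus $(q+i)w^{\mathsf T}u$. For both values of $i$ it equals the slope of $\ell$. So $w^{\mathsf T}u\in\mathbb Z$, contrary to the choice of $w$.

*Step 4: if $u_0\in L_0$, $u_1\in L_1$ and $u_0+u_1$ is integer, then $u_0$ and $u_1$ are integer.* By Step 3, $u_0$ is the only solution of the system $M^0u=0$, $M^1u=M^1(u_0+u_1)$. This system is totally unimodular and has an integer right-hand side.

Now pull all points of $X$ to obtain a regular triangulation. A simplex in the cell $\operatorname{conv}V$ has vertex set $T_0\cup T_1$ with $T_i\subseteq F_i$. By Step 2, each nonempty $T_i$ spans a unimodular simplex. So we may assume that both are nonempty. Fix $v_i\in T_i$.

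Let $z=\sum_v\alpha_vv$ be an integer point, where $v$ ranges over $T_0\cup T_1$ and $\sum_v\alpha_v=1$. Then $\alpha:=\sum_{v\in T_1}\alpha_v=a^{\mathsf T}z-q$ is an integer, and

$$z-(1-\alpha)v_0-\alpha v_1=u_0+u_1,\qquad u_i:=\sum_{v\in T_i}\alpha_v(v-v_i)\in L_i.$$

By Step 4, both $u_i$ are integer. Unimodularity of $T_i$ gives $\alpha_v\in\mathbb Z$ for $v\ne v_0,v_1$. As $\alpha$ is an integer, the same holds for $v_0$ and $v_1$. So the simplex is unimodular. $\square$

One cannot also require that all minimal nonfaces have size two, even for totally unimodular $A$. The six $3\times3$ permutation matrices have a single affine dependence, with three terms on each side. Hence both triangulations of their convex hull have a minimal nonface of size three.

## 6 Applications

### 6.1 Timetables with group lectures

Suppose there are $d$ nonempty groups of classes, which may overlap. Form a bipartite graph with the teachers on one side and the classes and groups on the other. For an edge $e$, let $x_e$ be the number of lectures required between its ends.

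The incidence matrix of this graph is totally unimodular. Let $W$ consist of its group rows and $\tilde A$ of its teacher and class rows. Let $C$ record which class belongs to which group, with zero rows for the teachers. A set $v$ of lectures fits in one period exactly when $(\tilde A+CW)v\le\mathbf 1$.

The least integer $k$ with $x\in kP^{\le}$ is a lower bound on the number of periods. By Theorem 2, $k+g(d)$ periods suffice, whatever the numbers of teachers, classes and lectures. For fixed $d$, binary search on $k$ and the algorithm of Section 3 find such a timetable in polynomial time. Finding an optimal timetable is NP-hard already for three groups [17], while two disjoint groups can be handled exactly [12].

### 6.2 Weighted colouring

Let $G$ be a graph with a set $S$ of $d$ vertices such that the matrix of maximal cliques of $G-S$ is totally unimodular. For example, $G-S$ may be bipartite, an interval graph or the line graph of a bipartite graph. The stable sets of $G$ are described by the clique inequalities of $G-S$ and the edge inequalities for the edges meeting $S$, together with the bounds $\mathbf 0\le v\le\mathbf 1$. Deleting the columns of $S$ leaves a totally unimodular matrix.

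So for all nonnegative integer vertex weights $x$, Theorem 2 bounds the weighted chromatic number in terms of its fractional version:

$$\chi(G,x)\le\lceil\chi^*(G,x)\rceil+g(d).$$

### 6.3 Circular-arc graphs and nearly bipartite graphs

By [8, Section 4], the stable set polytope of a proper circular-arc graph and the matching polytope of a nearly bipartite graph are integer hulls for nearly totally unimodular matrices. By Theorem 4, both have regular unimodular triangulations. So for each such graph, a single simplicial complex of stable sets (respectively, matchings) contains an optimal colouring (respectively, edge colouring) for every nonnegative integer weight vector.
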